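# On the Rate of Wavelet Estimation in Censored Regression with Bounded Survival Times: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, MacGibbon and Valenta (2006) studied a hard thresholded wavelet regression estimator for right censored data. They assumed a uniform design, survival times bounded by a constant $B$, and independent censoring times that exceed $B$ with positive probability. Their main theorem bounds the mean integrated squared error by a multiple of $(\log n/n)^{2\alpha/(1+2\alpha)}$ on each ball of the Besov space $B^\alpha_{pq}$, where $p,q\ge1$, $1/p<\alpha<r$ and $r$ is the regularity of the wavelet. We give a short, self-contained proof for the same estimator, with the same threshold constant and assumptions. The main step uses three binomial moments to show that the Kaplan–Meier weights differ from the true inverse censoring weights by $O(\log n)$ in expected sum of squares. No expansion of Kaplan–Meier integrals and no counting process or empirical process theory is needed.

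**Key Words:** Adaptive estimation; Besov spaces; censored data; Kaplan–Meier weights; nonparametric regression; wavelet thresholding.

## 1 Introduction

The effect of a covariate $X$ on a survival time $Y$ can be described through the hazard, as in the Cox model, or through the mean regression function $g(x)=E(Y\mid X=x)$, as in the accelerated failure time model. We are concerned with the second description, with no parametric form imposed on $g$.

In a follow-up study some subjects leave before they fail. Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)$. Let $T_1,\dots,T_n$ be i.i.d. censoring times with distribution function $G$, independent of these pairs. The data are
$$X_i,\qquad Z_i=Y_i\wedge T_i,\qquad \delta_i=I(Y_i\le T_i),\qquad i=1,\dots,n.$$

Koul *et al.* (1981) corrected for censoring by dividing each uncensored response by an estimate of its probability of being observed. Li, MacGibbon and Valenta (2006), henceforth LMV, combined this correction with the wavelet thresholding of Donoho and Johnstone (1994) and Donoho *et al.* (1996). For uniform $X$, $Y$ bounded by $B$ and $G(B)<1$, their Theorem 3.1 gives the rate $(\log n/n)^{2\alpha/(1+2\alpha)}$ over Besov balls with $1/p<\alpha<r$. Theirs is the only earlier proof of this theorem that we know. It expands each empirical coefficient by the representation of Stute (1995, 1996). For the second moment of the remainder and several further estimates, it refers to arguments of Li (2003, 2004).

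A more direct approach is to compare the estimated weights with the true ones. Its difficulty lies at the largest observations, where few subjects remain at risk and $G$ is poorly estimated. Brunel and Comte (2006) obtain risk bounds for penalized regression estimators under a condition that amounts to truncating the response (see also Bouaziz and Lopez, 2010). Goldberg (2019) derives concentration inequalities for weighted means from the uniform bound of Bitouzé *et al.* (1999), assuming that $Z$ has an atom at its upper endpoint. Closest to our main lemma is Lopez (2008, Lemma 6.2), who compares the two sets of weights up to the largest observation, with bounds that hold in probability.

We follow the direct approach and prove a finite-sample comparison in mean square. It needs no truncation, no atom at the endpoint and no continuity of the distributions. A deterministic inequality then shows that thresholding tolerates a perturbation of this size, and what remains is a problem about i.i.d. averages.

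Section 2 defines the estimator. Section 3 states and proves the theorem, and Section 4 concludes. A standard calculation on Besov balls is included in the Appendix.

## 2 Notation and Estimators

We keep the assumptions of LMV:
$$X\text{ is uniform on }(0,1),\qquad |Y|\le B,\qquad \kappa:=1-G(B)>0. \tag{2.1}$$
The function $g$ is set to zero outside $[0,1]$.

Let $\phi$ and $\psi$ be bounded, compactly supported father and mother wavelets generating an orthonormal basis. Suppose $\psi$ is $r$-regular, that is, it has $r$ vanishing moments and $r$ continuous derivatives. Write $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$ and $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$. The orthonormal expansion of $g$ is
$$g=\sum_{k\in K_{j_0}}\alpha_{j_0k}\phi_{j_0k}+\sum_{j\ge j_0}\sum_{k\in K_j}\beta_{jk}\psi_{jk},\qquad \alpha_{j_0k}=\int g\phi_{j_0k},\quad \beta_{jk}=\int g\psi_{jk}.$$

LMV write $K_j=\{0,\dots,2^j-1\}$, which is the range for periodized wavelets or for the boundary-corrected wavelets of Cohen *et al.* (1993). One may also use the basis of $L^2(\mathbb R)$ and retain all translates whose supports meet $[0,1]$. The proof covers each choice, since it uses only the following consequence of boundedness and compact support, valid for some $c\ge1$.

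**(W)** The set $K_j$ has at most $c2^j$ elements. The functions $\phi_{jk}$ and $\psi_{jk}$ are bounded by $c2^{j/2}$ and vanish outside a set $I_{jk}$ of measure at most $c2^{-j}$. For each $j$, no point lies in more than $c$ of the sets $I_{jk}$.

Let $\mathcal G^\alpha_{pq}(M)$ consist of the functions supported in $[0,1]$ with $B^\alpha_{pq}$ norm at most $M$, and let $B_\infty(A)=\{g:\|g\|_\infty\le A\}$. As in LMV, the Besov norm is evaluated as the wavelet sequence norm
$$\|\alpha_{j_0\cdot}\|_p+\Big\|\big(2^{j(\alpha+1/2-1/p)}\|\beta_{j\cdot}\|_p\big)_{j\ge j_0}\Big\|_q ,$$
which characterizes $B^\alpha_{pq}$ for $0<\alpha<r$ (Meyer, 1992). We need only that $g\in\mathcal G^\alpha_{pq}(M)$ implies
$$\|\beta_{j\cdot}\|_p\le M2^{-j(\alpha+1/2-1/p)},\qquad j\ge j_0. \tag{2.2}$$
Any other standard Besov norm gives (2.2) with a constant multiple of $M$.

Let $Z_{(1)}\le\dots\le Z_{(n)}$ be the ordered observations, with indicators $\delta_{(1)},\dots,\delta_{(n)}$. By the usual convention, failures precede censorings in a tie. The Kaplan–Meier estimator of $G$ and the associated weights are
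$$1-\hat G_n(x)=\prod_{i:\,Z_{(i)}\le x}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big),\qquad \hat w_i=\frac{\delta_i}{1-\hat G_n(Z_i-)}. \tag{2.3}$$
The estimator of LMV is
$$\hat g=\sum_{k\in K_{j_0}}\hat\alpha_{j_0k}\phi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_{k\in K_j}\hat\beta_{jk}\,I(|\hat\beta_{jk}|>\lambda)\,\psi_{jk}, \tag{2.4}$$
where
$$\hat\alpha_{j_0k}=\frac1n\sum_{i=1}^n\hat w_iZ_i\phi_{j_0k}(X_i),\qquad \hat\beta_{jk}=\frac1n\sum_{i=1}^n\hat w_iZ_i\psi_{jk}(X_i). \tag{2.5}$$
Here $j_0$ and $j_1$ are the largest integers with $2^{j_0}\le\log_2n$ and $2^{j_1}\le n(\log_2n)^{-2}$. The threshold is
$$\lambda=d\sqrt{n^{-1}\ln n},\qquad d=B\sqrt{2/\kappa}.$$

## 3 Main results

The following is Theorem 3.1 of LMV, with the dependence of the constant made explicit (see Remark 3.1).

**Theorem 3.1.** *Assume the model of Section 1 and (2.1). Let $\hat g$ be given by (2.4) and (2.5), with an $r$-regular wavelet as in Section 2. Let $M,A\in(0,\infty)$, $p,q\in[1,\infty]$ and $1/p<\alpha<r$. Then, for $n\ge2$,*
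$$\sup_{g\in\mathcal G^\alpha_{pq}(M)\cap B_\infty(A)}E\int(\hat g-g)^2\le D\Big(\frac{\log_2n}{n}\Big)^{2\alpha/(1+2\alpha)},$$
*where $D$ depends only on $\alpha$, $M$, $B$, $\kappa$ and the wavelet basis.*

Throughout, $C$ denotes a constant with the same dependence as $D$, whose value may vary. The proof compares $\hat w_i$ with the true weight
$$w_i=\frac{\delta_i}{S(Z_i)},\qquad S(t)=P(T_1\ge t).$$
Let $\bar\alpha_{j_0k}$ and $\bar\beta_{jk}$ be the coefficients (2.5) with $w_i$ in place of $\hat w_i$. Let $\mathcal F$ be the $\sigma$-field generated by all the pairs $(X_i,Y_i)$. Then $E(w_i\mid\mathcal F)=1$ and $E(w_i^2\mid\mathcal F)=1/S(Y_i)\le1/\kappa$. Since $w_iZ_i=w_iY_i$, the coefficient $\bar\beta_{jk}$ is an average of $n$ independent copies of $\xi=w_1Y_1\psi_{jk}(X_1)$, and
$$E\xi=\beta_{jk},\qquad E\xi^2\le v:=B^2/\kappa,\qquad |\xi|\le C2^{j/2}. \tag{3.1}$$
The corresponding statements hold for $\bar\alpha_{j_0k}$. Note that $n\lambda^2=2v\ln n$.

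The first lemma contains all the probabilistic analysis of $\hat G_n$. Its ingredients are classical: the product-limit estimator viewed as a chain of binomial proportions (Kaplan and Meier, 1958), and inverse binomial moments (see Chao and Strawderman, 1972).

**Lemma 3.1.** *Under (2.1), for every $n$,*
$$E\Big[\sum_{i=1}^n(\hat w_i-w_i)^2\,\Big|\,\mathcal F\Big]\le10\kappa^{-3}(1+\ln n).$$

**Proof of Lemma 3.1:** If $a\ge1$, $\pi>0$ and $b-1\sim\mathrm{Bin}(a-1,\pi)$, then, with $0/0=0$,
$$E\,\frac{\pi a}{b}\le1,\qquad E\,\frac{\pi^2a(a+1)}{b(b+1)}\le1,\qquad E\,\frac{b-1}{\pi(a-1)}\le1. \tag{3.2}$$
Indeed, the first two expectations are the sums over $1\le h\le a$ of the binomial probabilities $\binom ah\pi^h(1-\pi)^{a-h}$ and $\binom{a+1}{h+1}\pi^{h+1}(1-\pi)^{a-h}$. The third bound follows from the binomial mean.

Condition on $\mathcal F$ and relabel the subjects so that $Y_1\le\dots\le Y_n$. The $T_l$ remain i.i.d. Fix $i$. Both $\hat w_i$ and $w_i$ vanish unless $T_i\ge Y_i$. We condition on this event as well and write $E_i$ for the resulting expectation. With $L=\hat w_i/w_i\ge\kappa$,
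$$E[(\hat w_i-w_i)^2\mid\mathcal F]=\frac{E_i(L-1)^2}{S(Y_i)}\le\kappa^{-1}E_i(L-1)^2. \tag{3.3}$$

Put $Y_0=-\infty$ and, for $1\le m\le i$,
$$a_m=\#\{l\ge m:T_l\ge Y_{m-1}\},\qquad b_m=\#\{l\ge m:T_l\ge Y_m\},\qquad \pi_m=\frac{S(Y_m)}{S(Y_{m-1})}.$$
Then $a_1\ge b_1\ge a_2\ge\dots\ge a_i\ge b_i\ge1$. The $a_m$ subjects in the first count come last in the ordered sample, because every other subject has $Z_l<Y_{m-1}$ or fails at $Y_{m-1}$. The first $a_m-b_m$ of them are exactly the subjects censored in $[Y_{m-1},Y_m)$. Their factors in (2.3) multiply to $\prod_{h=b_m+1}^{a_m}(1-1/h)=b_m/a_m$. Hence
$$L=\prod_{m=1}^i\frac{\pi_ma_m}{b_m}.$$

Subject $i$ belongs to every count. Given the indicators $I(T_l\ge Y_h)$ for all $l$ and all $h<m$, the count $a_m$ and all earlier counts are known, and $b_m-1\sim\mathrm{Bin}(a_m-1,\pi_m)$. By (3.2) and successive conditioning, the products
$$U=\prod_{m=1}^i\frac{\pi_m^2a_m(a_m+1)}{b_m(b_m+1)},\qquad V=\prod_{m=1}^i\frac{b_m-1}{\pi_m(a_m-1)}$$
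satisfy $E_iU\le1$ and $E_iV\le1$. Write $u=1/b_i$. Since $a_{m+1}\le b_m$, telescoping gives
$$U=L^2\prod_{m=1}^i\frac{1+1/a_m}{1+1/b_m}\ge\frac{L^2}{1+u},\qquad V=\frac1L\prod_{m=1}^i\frac{1-1/b_m}{1-1/a_m}\ge\frac{1-u}{L}\ge\frac1L-\frac u\kappa .$$
(When $b_i=1$, the bound $V\ge(1-u)/L$ just says $V\ge0$.)

The inequality $L+1/L\ge2$ yields $(L-1)^2\le L^2+2/L-3$. Divide by $1+u\le2$ and use $1-u\le1/(1+u)\le1$ to get
$$\frac{(L-1)^2}{2}\le\frac{L^2}{1+u}+\frac2L-3(1-u)\le U+2V-3+\frac{5u}{\kappa}.$$
Thus $E_i(L-1)^2\le10\kappa^{-1}E_iu$. Finally, $b_i-1\sim\mathrm{Bin}(n-i,S(Y_i))$, so (3.2) gives $E_iu\le1/\{\kappa(n-i+1)\}$. The right side of (3.3) is therefore at most $10\kappa^{-3}/(n-i+1)$, and we sum over $i$. $\square$

Because this bound is conditional on the design, it passes to the wavelet coefficients by the Cauchy–Schwarz inequality.

**Lemma 3.2.** *Assume (2.1) and $j_0\le j\le j_1$. Then*
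$$\sum_kE(\hat\beta_{jk}-\bar\beta_{jk})^2\le C\,\frac{\ln n}{n},\qquad \sum_kE(\hat\alpha_{j_0k}-\bar\alpha_{j_0k})^2\le C\,\frac{\ln n}{n}.$$

**Proof of Lemma 3.2:** Let $N_k=\#\{i:X_i\in I_{jk}\}$. By Cauchy–Schwarz and (W),
$$\sum_k(\hat\beta_{jk}-\bar\beta_{jk})^2\le\frac{C2^j}{n^2}\sum_kN_k\sum_{i:\,X_i\in I_{jk}}(\hat w_i-w_i)^2\le\frac{C2^j}{n^2}\Big(\max_kN_k\Big)\sum_{i=1}^n(\hat w_i-w_i)^2 .$$
Each $N_k$ is binomial with mean at most $cn2^{-j}$, and $n2^{-j}\ge(\log_2n)^2$. Jensen's inequality therefore gives
$$E\max_kN_k\le\ln\sum_kEe^{N_k}\le\ln(c2^j)+(e-1)cn2^{-j}\le Cn2^{-j}.$$
The $N_k$ are $\mathcal F$-measurable, so the first claim follows from Lemma 3.1. The same argument applies to $\phi_{j_0k}$. $\square$

The next lemma is a variant of the deterministic thresholding bound of Delyon and Juditsky (1996). The free parameter $\epsilon$ lets us keep the threshold constant $d$ of LMV. We write $x_+=\max(x,0)$.

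**Lemma 3.3.** *For real $y$ and $\beta$, $\lambda>0$ and $0<\epsilon<1$,*
$$|yI(|y|>\lambda)-\beta|\le\frac3\epsilon\Big\{|\beta|\wedge\lambda+\big(|y-\beta|-(1-\epsilon)\lambda\big)_+\Big\}.$$

**Proof of Lemma 3.3:** Let $\Delta$ be the quantity in braces. If $\Delta\le\epsilon\lambda$, then $|\beta|\wedge\lambda=|\beta|$, and so $|y|\le\Delta+(1-\epsilon)\lambda\le\lambda$. The left side then equals $|\beta|\le\Delta$. If $\Delta>\epsilon\lambda$, the left side is at most $\lambda+|y-\beta|\le2\lambda+\Delta\le3\Delta/\epsilon$. $\square$

The right side of Lemma 3.3 is Lipschitz in $y$, although hard thresholding is discontinuous. We can therefore replace $\hat\beta_{jk}$ by $\bar\beta_{jk}$ there, at a cost controlled by Lemma 3.2. A tail estimate is then needed only for an i.i.d. average, where the usual exponential moment argument applies.

**Lemma 3.4.** *Assume (2.1) and let $0<\epsilon<1$. There is $n_0=n_0(\epsilon,B,\kappa,c)$ such that, for $n\ge n_0$, $j_0\le j\le j_1$ and $k\in K_j$,*
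$$E\big(|\bar\beta_{jk}-\beta_{jk}|-(1-\epsilon)\lambda\big)_+^2\le v\,n^{-2+3\epsilon}.$$

**Proof of Lemma 3.4:** Let $t=\lambda/v$, so that $nt\lambda=nt^2v=2\ln n$. By (3.1) and the choice of $j_1$, we have $|t\xi|\le C(\ln n)^{-1/2}$. For large $n$, the inequality $e^x\le1+x+(1+\epsilon)x^2/2$ therefore holds at $x=\pm t\xi$. Consequently $Ee^{\pm t\xi}\le\exp\{\pm t\beta_{jk}+(1+\epsilon)t^2v/2\}$, and by independence
$$Ee^{nt|\bar\beta_{jk}-\beta_{jk}|}\le2n^{1+\epsilon}.$$
Since $x_+^2\le e^x$, the expectation in the lemma is at most
$$(nt)^{-2}e^{-(1-\epsilon)nt\lambda}\cdot2n^{1+\epsilon}=\frac{v}{\ln n}\,n^{-2+3\epsilon}.\qquad\square$$

**Proof of Theorem 3.1:** Take $\epsilon=1/\{3(1+2\alpha)\}$. We have $|g|\le B$ and, from (2.3), $\hat w_i\le n$. Finitely many values of $n$ can thus be absorbed into $D$, and we may assume $n\ge n_0$ and $j_0\le j_1$. By orthonormality,
$$E\int(\hat g-g)^2=\sum_kE(\hat\alpha_{j_0k}-\alpha_{j_0k})^2+\sum_{j=j_0}^{j_1}\sum_kE\big(\hat\beta_{jk}I(|\hat\beta_{jk}|>\lambda)-\beta_{jk}\big)^2+\sum_{j>j_1}\sum_k\beta_{jk}^2 .$$

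By (3.1) and Lemma 3.2, the first sum is at most $C(2^{j_0}+\ln n)/n\le Cn^{-1}\ln n$. By Lemma 3.3 and the triangle inequality, each term of the second sum is at most
$$\frac{27}{\epsilon^2}\Big\{\beta_{jk}^2\wedge\lambda^2+E\big(|\bar\beta_{jk}-\beta_{jk}|-(1-\epsilon)\lambda\big)_+^2+E(\hat\beta_{jk}-\bar\beta_{jk})^2\Big\}.$$
That sum has at most $Cn$ terms, on at most $C\ln n$ levels. Lemmas 3.4 and 3.2 give
$$E\int(\hat g-g)^2\le C\Big\{\sum_{j=j_0}^{j_1}\sum_k\beta_{jk}^2\wedge\lambda^2+\sum_{j>j_1}\sum_k\beta_{jk}^2+n^{-1+3\epsilon}+\frac{(\ln n)^2}{n}\Big\}.$$
The first two terms have the required order by Lemma A.1. The third equals $n^{-2\alpha/(1+2\alpha)}$, and the fourth is of smaller order. $\square$

**Remark 3.1.** LMV introduce $D$ before the parameters of the function class. We have read their statement in the customary way, with $D$ allowed to depend on the class, because no single constant can serve for all $M$.

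To see this, take a smooth $\chi\not\equiv0$ supported in $(0,1)$ with $0\le\chi\le B/2$. Let $Y=g_N(X)$, where $g_N(x)=\chi(x)(1+\sin2\pi Nx)$. For fixed $n$, the estimator lies in a fixed finite-dimensional space, while $g_N-\chi$ tends weakly to zero and $\|g_N-\chi\|_2^2\to\|\chi\|_2^2/2$. The supremum of the risk over $N$ is therefore at least $\|\chi\|_2^2/2$ for every $n$.

**Remark 3.2.** Lemma 3.3 uses only that the rule vanishes on $[-\lambda,\lambda]$ and moves its argument by at most $\lambda$. The theorem thus also holds for soft thresholding, as LMV state in their Remark 3.1. Moreover, $\kappa$ may be replaced throughout by any positive lower bound for $1-G(B)$. Every larger threshold constant is therefore admissible, with $D$ depending on it.

**Remark 3.3.** The expansion used by LMV has $1-H$ in its denominators, where $H$ is the distribution function of $Z_1$. If $Y$ has a continuous distribution, $1-H$ tends to zero at the upper endpoint even though $G(B)<1$. In Lemma 3.1 the shrinking risk set appears only through the factor $1/(n-i+1)$, whose total cost is a harmonic sum.

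## 4 Conclusion

For a uniform design, bounded survival times and independent censoring with $G(B)<1$, the rate of LMV follows from elementary moment calculations. Estimating $G$ changes the empirical coefficients by $O(n^{-1}\ln^2n)$ in total mean square, which is negligible at every smoothness covered by the theorem. Lemma 3.3 makes this single estimate sufficient. It replaces the linear correction terms, the remainder bounds and the tail probabilities for Kaplan–Meier coefficients in the original argument. We have not addressed non-uniform designs, censoring that depends on the covariate, or removal of the logarithmic factor.

## A Appendix

The following calculation is standard (compare Donoho *et al.*, 1996).

**Lemma A.1.** *If (2.2) holds with $p\ge1$ and $\alpha>1/p$, and if $j_0\le j_1$, then*
$$\sum_{j\ge j_0}\sum_k\beta_{jk}^2\wedge\lambda^2+\sum_{j>j_1}\sum_k\beta_{jk}^2\le C\Big(\frac{\ln n}{n}\Big)^{2\alpha/(1+2\alpha)}.$$

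**Proof.** Put $\rho=p\wedge2$ and $s=\alpha+1/2-1/\rho$. By (2.2), together with Hölder's inequality when $p>2$,
$$\|\beta_{j\cdot}\|_2\le\|\beta_{j\cdot}\|_\rho\le C2^{-js}.$$
If $p\ge2$ then $s=\alpha$, and if $p<2$ then $s>1/2$. In both cases $s\ge s_0:=\alpha\wedge\frac12>\alpha/(1+2\alpha)$. The second sum is thus at most $C2^{-2j_1s_0}\le C(n^{-1}\ln^2n)^{2s_0}$, which is of smaller order than required.

For the first sum, $\beta^2\wedge\lambda^2\le\lambda^{2-\rho}|\beta|^\rho$ gives
$$\sum_k\beta_{jk}^2\wedge\lambda^2\le C\min\{2^j\lambda^2,\ \lambda^{2-\rho}2^{-js\rho}\}.$$
Define the real number $J$ by $2^J=\lambda^{-2/(1+2\alpha)}$. Since $s\rho=\rho(1+2\alpha)/2-1$, both entries of the minimum equal $\lambda^{4\alpha/(1+2\alpha)}$ at $j=J$. Sum the first entry over $j\le J$ and the second over $j>J$, noting that $s\rho\ge s_0$. The two geometric series total at most $C\lambda^{4\alpha/(1+2\alpha)}\le C(n^{-1}\ln n)^{2\alpha/(1+2\alpha)}$. $\square$

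## References

- Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* **35**, 735–763.
- Bouaziz, O. and Lopez, O. (2010). Conditional density estimation in a censored single-index regression model. *Bernoulli* **16**, 514–542.
- Brunel, E. and Comte, F. (2006). Adaptive nonparametric regression estimation in presence of right censoring. *Math. Methods Statist.* **15**, 233–255.
- Chao, M. T. and Strawderman, W. E. (1972). Negative moments of positive random variables. *J. Am. Statist. Assoc.* **67**, 429–431.
- Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1**, 54–81.
- Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.
- Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.
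- Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24**, 508–539.
- Goldberg, Y. (2019). Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991.
- Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. *J. Am. Statist. Assoc.* **53**, 457–481.
- Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. *Ann. Statist.* **9**, 1276–1288.
- Li, L. (2003). Non-linear wavelet-based density estimators under random censorship. *J. Statist. Plann. Inference* **117**, 35–58.
- Li, L. (2004). On the minimax optimality of wavelet estimators with censored data. Manuscript, as cited by Li, MacGibbon and Valenta (2006).
- Li, L., MacGibbon, B. and Valenta, C. (2006). On wavelet estimation in censored regression. *Les Cahiers du GERAD* G-2006-14.
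- Lopez, O. (2008). Single-index regression models with right-censored responses. arXiv:0803.1112.
- Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press, Cambridge.
- Stute, W. (1995). The central limit theorem under random censorship. *Ann. Statist.* **23**, 422–439.
- Stute, W. (1996). Distributional convergence under random censorship when covariables are present. *Scand. J. Statist.* **23**, 461–471.
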